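\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Exact rolling-window sampling for state space models\\ at the optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of exact Bayesian rolling-window estimation is determined, up to a constant factor, for smooth and strongly mixing state space models with unknown static parameters. For windows of length $L$ it is $1+L\sigma^2$ model evaluations per window, where $\sigma^2$ is the largest sub-Gaussian variance proxy of the parameter posterior over $L$ consecutive windows. The upper bound is attained for every data sequence by an online sampler that uses no importance weights and does not know $\sigma^2$. The matching lower bound holds for every sequence of posteriors that such a model can produce. In particular, while the posterior stays concentrated at the usual rate, each window is sampled exactly in constant expected amortized time, however far structural changes move the parameter.
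\end{abstract}

\section{Introduction}

The parameters of a state space model fitted to a long economic time series are rarely constant, and the dates at which they change are seldom known. Rolling-window estimation responds by keeping only the latest $L$ observations. In a Bayesian analysis this creates a new posterior distribution at every date, each with an intractable likelihood. A separate Markov chain Monte Carlo (MCMC) run for each costs at least order $L$ per window.

Awaya and Omori (2017) reduce this burden with a sequential Monte Carlo (SMC) sampler (Del Moral et al., 2006). Their double-block sampler renews the states at both ends of the window by conditional SMC (Andrieu et al., 2010), reweights the particles, and refreshes them by MCMC when the weights degenerate. They justify the weights and report large savings, but give no bound on the cost or the error. Structural change is itself an obstacle to such a bound. A posterior of width $L^{-1/2}$ that travels a distance of order one passes through about $\sqrt L$ nearly disjoint distributions. If this takes $L$ steps and each refresh touches the whole window, one expects a cost of order $\sqrt L$ per window.

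We ask how much it must cost to move the window, and show that for exact sampling the answer is
\begin{equation}\label{eq:answer}
\text{expected amortized cost per window}\ \asymp\ 1+L\sigma^2 .
\end{equation}
Here cost counts evaluations of the model densities, and $\sigma^2$ is the largest sub-Gaussian variance proxy of the parameter posterior in the current run of $L$ windows. We assume that the model is smooth and strongly mixing, but not that it is identified or correctly specified, and the data are arbitrary. The lower bound applies to each sequence of posteriors separately: every model has versions with exactly the same posteriors on which any generally valid sampler pays (\ref{eq:answer}). When $\sigma^2=O(1/L)$, the entire running time per window is bounded as well.

Our sampler writes the log likelihood as a sum over all blocks inside the window and represents each block by a few Poisson points. The points drive a Metropolis--Hastings (MH) step of the kind introduced by Zhang and De Sa (2019). We design its proposal so that, with high probability, all parameter values verifiably accept the same candidate, in each of $L$ consecutive windows. Coupling from the past (Propp and Wilson, 1996) then gives exact draws, as in the perfect independence sampler of Corcoran and Tweedie (2002).

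Earlier work treats neighbouring problems. The cost per observation of SMC$^2$ (Chopin et al., 2013) grows with the sample size. Deligiannidis et al.\ (2018) and Y{\i}ld{\i}r{\i}m et al.\ (2018) exploit posterior concentration to accelerate MCMC on a fixed sample. Lee et al.\ (2019) sample approximately and online at polylogarithmic cost, but they need tractable log-concave factors, never delete data, and allow the mode to drift only on the scale of the posterior width. Feng et al.\ (2019) update exact samples of locally interacting variables, whereas a static parameter interacts with every state.

The closest results to (\ref{eq:answer}) concern a single target with noisy evaluations. Dughmi et al.\ (2017) sample exactly from exponential weights on a finite set. Chen et al.\ (2026) sample to high accuracy, with noise costing its variance times the log-Sobolev constant, up to logarithms. That constant is at least $\sigma^2$ and can be exponentially larger for multimodal targets. Worst-case lower bounds are known for log-concave targets (Chatterji et al., 2022; Ou and Wang, 2026) and for stateless minibatch MH steps (Zhang et al., 2020). We know of no earlier bounds that match for every target.

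Section 2 specifies the model and the cost, and Section 3 constructs the sampler. Section 4 applies (\ref{eq:answer}) to several kinds of structural change. The theorems are stated in Section 5 and their limits are discussed in Section 6. All proofs are in the Supplementary Material.

\section{Rolling-window estimation in strongly mixing models}

\subsection{Model and target distributions}

The states $x_j$ take values in a space carrying a probability measure $\nu$. Let $\mu_\theta(x)$ and $f_\theta(x_j\mid x_{j-1},y_{j-1})$ be the initial and transition densities with respect to $\nu$, and let $g_\theta(y_j\mid x_j)$ be the measurement density. The dependence of $f_\theta$ on $y_{j-1}$ allows for leverage. All three densities may also depend on $j$. They are defined for $\theta\in[0,1]^d$, and the prior $p$ is any probability measure on $\Theta=[1/4,3/4]^d$.

\medskip\noindent
{\bf Assumption M($B$).} The functions $\log\mu_\theta$, $\log f_\theta$ and $\log g_\theta$ are $4d+2$ times continuously differentiable in $\theta$. They and these derivatives are bounded in absolute value by $B$, uniformly in all arguments.

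\medskip\noindent
This is the usual strong mixing condition together with smoothness in $\theta$, and it is in force throughout. No smoothness in the state is required. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $B$, which may change from line to line.

For a block of consecutive times $[i,j]$, put
\begin{align*}
H_{i:j}&=\log\Big\{\mu_\theta(x_i)g_\theta(y_i\mid x_i)\prod_{l=i+1}^jf_\theta(x_l\mid x_{l-1},y_{l-1})g_\theta(y_l\mid x_l)\Big\},\\
\ell_{i:j}(\theta)&=\log\int e^{H_{i:j}}\,\nu(dx_i)\cdots\nu(dx_j),
\end{align*}
and set both to zero if $i>j$. The window at time $t\ge L$ is $[s,t]$ with $s=t-L+1$. We write $\ell_t=\ell_{s:t}$ and
\[
\pi_t(d\theta)\propto e^{\ell_t(\theta)}p(d\theta).
\]
A rolling sampler is \emph{exact} if, for every $t$, it returns a draw from the joint posterior of $(\theta,x_t)$ given $y_{s:t}$. The data are fixed, except in Proposition \ref{prop:drift}.

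\subsection{Cost and posterior concentration}

A \emph{call} is one draw from $\nu$, or one evaluation of a log density or of a derivative appearing in M($B$). The \emph{cost} of a run is the number of calls plus the number of windows. Its \emph{running time} also counts real arithmetic, elementary functions, rounding, uniform random numbers and dictionary accesses, at one unit each.

Let $\bar\theta_t$ be the mean of $\pi_t$. The sub-Gaussian variance proxy of $\pi_t$ is
\[
\sigma_t^2=\sup_{a\ne0}\frac{2\mathcal K_t(a)}{|a|^2},\qquad
\mathcal K_t(a)=\log\int e^{a\cdot(\theta-\bar\theta_t)}\pi_t(d\theta).
\]
It is at least the largest eigenvalue of the posterior covariance matrix, and at most $d/16$ by Hoeffding's lemma. Chernoff's bound in each coordinate gives
\begin{equation}\label{eq:tail}
\pi_t(|\theta-\bar\theta_t|\ge r)\le2d\exp\{-r^2/(2d\sigma_t^2)\}.
\end{equation}
We divide time into \emph{periods} $\{L,\dots,2L-1\}$, $\{2L,\dots,3L-1\},\dots$, and put $\sigma_\cP^2=\max_{t\in\cP}\sigma_t^2$ for a period $\cP$.

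\section{Exact rolling sampler with Poisson marks}

\subsection{Block decomposition of the log likelihood}

Differencing at both ends of a block $I=[i,j]$ gives
\[
\Delta_I=\ell_{i:j}-\ell_{i+1:j}-\ell_{i:j-1}+\ell_{i+1:j-1},
\qquad\text{so that}\qquad
\ell_t=\sum_{I\subset[s,t]}\Delta_I .
\]
The term $\Delta_I$ depends only on the observations in $I$, and not on the window. It is intractable, but Proposition \ref{prop:block} provides unbiased estimators of it and its derivatives that are surely bounded by $C\rho^{|I|}$, with $\rho<1$.

We next separate the dependence on $\theta$. Fix a smooth function $\chi$ that equals one on $\Theta$ and vanishes near the boundary of $[0,1]^d$. The functions $e_n(\theta)=\cos(2\pi n\cdot\theta)+\sin(2\pi n\cdot\theta)$, $n\in\mathbb Z^d$, form an orthonormal basis on $[0,1]^d$. Let $\omega_n=1+4\pi^2|n|^2$. To each \emph{type} $\alpha=(n,\pm)$ we attach $\psi_\alpha=\pm e_n/(2\omega_n)$, whose value, gradient and Hessian all have norm at most one. Integration by parts gives
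\[
\beta_{I,n}:=2\omega_n\int\chi\Delta_Ie_n\,d\theta
=2\omega_n^{-2d}\int e_n\,(1-\nabla\cdot\nabla)^{2d+1}(\chi\Delta_I)\,d\theta .
\]
Drawing $\theta$ uniformly and applying Leibniz's rule and Proposition \ref{prop:block}, we obtain an unbiased estimator $\hat\beta_{I,n}$ with
$|\hat\beta_{I,n}|\le\bar\beta_{I,n}:=C_0\rho^{|I|}\omega_n^{-2d}$ for a known constant $C_0$. Put $c_{I,(n,\pm)}=(\bar\beta_{I,n}\pm\beta_{I,n})/2\ge0$. The Fourier series converge uniformly, so on $\Theta$
\begin{equation}\label{eq:series}
\ell_t=\sum_\alpha c_{t,\alpha}\psi_\alpha,\qquad
c_{t,\alpha}=\sum_{I\subset[s,t]}c_{I,\alpha}.
\end{equation}
The sum of $c_{I,\alpha}$ over the blocks with a given left or right end is at most $w_\alpha:=C_0\omega_n^{-2d}/(1-\rho)$. Writing $w=\sum_\alpha w_\alpha$, we have
\begin{equation}\label{eq:w}
c_{t,\alpha}\le Lw_\alpha,\qquad
|c_{t,\alpha}-c_{t-1,\alpha}|\le w_\alpha,\qquad
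\sum_\alpha w_\alpha^{1/3}\le C .
\end{equation}

Although $c_{I,\alpha}$ is unknown, a Poisson process with this rate can be simulated. Generate points on the half-line at the known rate $\bar\beta_{I,n}$. Give each point the type $(n,+)$ with probability $(1+\hat\beta_{I,n}/\bar\beta_{I,n})/2$, using a fresh estimator, and the type $(n,-)$ otherwise. We call the points the \emph{marks} of $I$, and their positions their \emph{heights}. Let $N_{t,\alpha}(z)$ count the marks of type $\alpha$ and height at most $z$ that belong to blocks inside $[s,t]$. For fixed $t$ these are independent Poisson processes in $z$ with rates $c_{t,\alpha}$.

\subsection{Idealised sampler}

The sampler starts afresh in each period and uses independent \emph{levels} $k=1,2,\dots$. Let $\eps=2^{-d-6}$ and let $A\ge8w$ be a sufficiently large constant. At level $k$ we set
\[
\lambda=2^k,\qquad\kappa=AL/\lambda .
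\]
The level has two independent families of marks with heights in $[0,\lambda+1]$: the \emph{main} marks, with counts $N$, and the \emph{pilot} marks, with counts $\tilde N$. It also has two independent uniform variables $U$ and $V$, which are kept for the whole period.

\medskip\noindent
{\it Proposal.} The proposal is refreshed at the start of the period and then every $\lceil\sqrt{L/\lambda}\,\rceil$ steps. At a refresh time $t$, put
\[
\tilde c_\alpha=\min\{\tilde N_{t,\alpha}(\lambda)/\lambda,\ Lw_\alpha\},\qquad
\tilde\ell=\sum_\alpha\tilde c_\alpha\psi_\alpha .
\]
This is an explicit finite sum. Using only $\tilde\ell$ and the prior, we choose a point $m$, a function $h$ and a set $S$ such that
\begin{equation}\label{eq:envelope}
h(\theta)\ge\tilde\ell(\theta)+\kappa|\theta-m|^2\ \text{ on }\Theta,\qquad
h(\theta)\le\tilde\ell(\theta)+\eps\ \text{ on }S,
\end{equation}
and let $q(d\theta)\propto e^{h(\theta)}p(d\theta)$. The idealised choice is $h=\tilde\ell+\kappa|\cdot-m|^2$ and $S=\{\kappa|\theta-m|^2\le\eps\}$, where $m$ maximizes $q(S)$ over a finite net of $\Theta$ of radius $\frac12\sqrt{\eps/\kappa}$. The candidate $\theta'=\theta'_k$ is drawn from $q(\cdot\mid S)$ if $V\le q(S)$, and from $q(\cdot\mid S^c)$ otherwise. Thus $\theta'\sim q$ given the pilot marks. All these objects are kept until the next refresh.

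\medskip\noindent
{\it Update.} At time $t$ define a random map $\Phi_k$ on $\Theta$. Set $\Phi_k(\theta)=\theta'$ if
\begin{equation}\label{eq:accept}
\log U\le h(\theta)-h(\theta')+\sum_\alpha N_{t,\alpha}\big(\lambda+\psi_\alpha(\theta)\big)
\log\frac{\lambda+\psi_\alpha(\theta')}{\lambda+\psi_\alpha(\theta)},
\end{equation}
and $\Phi_k(\theta)=\theta$ otherwise. The level is \emph{certified} at time $t$ if
\begin{equation}\label{eq:cert}
\theta'\in S,\qquad U\le e^{-3\eps},\qquad
D_t:=\sum_\alpha\sup_{|z-\lambda|\le1}\Big|\frac{N_{t,\alpha}(z)}z-\tilde c_\alpha\Big|\le\frac{\sqrt{\eps\kappa}}3 .
\end{equation}
We shall see that $\Phi_k$ preserves $\pi_t$ and is constant when the level is certified. A level is \emph{opened}, by simulating its history since the start of the period, only when it is first needed.

\begin{center}
{\bf Algorithm 1: Exact rolling sampler at time $t$}\\[-2mm]
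\rule{0.95\textwidth}{0.4pt}
\end{center}
\begin{description}
\item[Step 1.] Add $y_t$: at each open level, generate the marks of the blocks $[i,t]$, $s\le i\le t$.
\item[Step 2.] Remove $y_{s-1}$: delete the marks of the blocks that begin at $s-1$.
\item[Step 3.] Refresh the proposals that are due. Find the smallest certified level $K$, opening new levels as necessary.
\item[Step 4.] Return $\theta_t=\Phi_1\circ\cdots\circ\Phi_{K-1}(\theta'_K)$, and draw $x_t$ given $\theta_t$ by Proposition \ref{prop:block}(ii).
\end{description}
\begin{center}\vspace{-4mm}\rule{0.95\textwidth}{0.4pt}\end{center}

\begin{rem}
Removing an observation requires no call, and no likelihood estimate is inverted.
\end{rem}

\begin{rem}
Keeping $U$, $V$ and the marks makes the draws within a period dependent. It also lets one level succeed in all $L$ windows at once, so that no factor $\log L$ arises. Running $N$ independent copies gives $N$ independent exact draws in every window, and hence the Monte Carlo rate $N^{-1/2}$ uniformly in $t$ and $L$.
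\end{rem}

\subsection{Sampler with an explicit proposal}

The idealised proposal needs no calls, but it involves integrals over $\Theta$. To bound the running time we add the following condition.

\medskip\noindent
{\bf Assumption P.} The prior has a density $e^{\varphi}$ on $\Theta$, where $\varphi$ is twice continuously differentiable with gradient and Hessian of norm at most $B$. Both $\varphi$ and $\nabla\varphi$ can be evaluated in unit time.

\medskip\noindent
The \emph{explicit} sampler is Algorithm 1 with two changes. The function $h+\varphi$ is a piecewise affine envelope found by bisecting cubes, so that $q$ is a mixture of products of truncated exponential distributions. In addition, $D_t$ is replaced by an upper bound that is cheap to update. Supplementary Material B gives the construction.

\section{Illustrative examples}

\subsection{Parameters that drift or jump}

Suppose that the data are generated by the model with parameter $\theta_j^0$ at time $j$, where $(\theta_j^0)$ is any deterministic sequence in $\Theta$. Let $\bar\ell_t=L^{-1}\E\ell_t$.

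\begin{prop}\label{prop:drift}
Assume P, and suppose that there are $\gamma>0$ and points $\theta_t^*\in\Theta$ with
\[
\bar\ell_t(\theta)\le\bar\ell_t(\theta_t^*)-\gamma|\theta-\theta_t^*|^2\qquad\text{for all $t$ and $\theta\in\Theta$}.
\]
Then $\E\sigma_\cP^2\le C/L$ for every period, where $C$ also depends on $\gamma$.
\end{prop}
\noindent{\it Proof.} Given in Supplementary Material A.6.

\medskip\noindent
The condition asks that each window have a well separated best-fitting parameter. It does not restrict the distance travelled by that parameter or the number of breaks. By (\ref{eq:answer}), the cost per window, averaged over the data, is bounded uniformly in $L$ and in time.

\subsection{Degenerate and competing modes}

A break can also change the shape of the posterior. If a mode flattens so that the widest posterior of a period is proportional to $\exp(-L|\theta-\theta^*|^4)$, rescaling gives $\sigma_\cP^2\asymp L^{-1/2}$. The optimal cost in that period is then of order $\sqrt L$ per window.

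If two separated modes compete, then $\sigma_\cP^2\asymp1$ and the optimal cost is of order $L$ per window. For instance, let $d=1$ and $\vartheta=2\theta-1$, take a uniform prior, and let the observations be independent with
\[
\Pr(y_j=\pm1)=(1+\vartheta^2)(2\pm\vartheta)/12,\qquad\Pr(y_j=0)=(2-\vartheta^2)/3 .
\]
Let $L$ be even, and let a run of $+1$'s be followed by a run of $-1$'s. The window centred on the break has likelihood proportional to $\{(1+\vartheta^2)^2(4-\vartheta^2)\}^{L/2}$, which concentrates equally at $\vartheta=\pm1/2$. By Theorem \ref{thm:lower}, there are state space models with this likelihood in which crossing the break takes order $L^2$ calls, even when an error of $1/10$ in total variation is allowed.

\section{Theoretical justification}

\subsection{Block estimators and state variables}

\begin{prop}\label{prop:block}
There is $\rho=\rho(d,B)\in(0,1)$ for which the following hold.
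\begin{enumerate}
\item[(i)] For every block $I$, every $\theta\in[0,1]^d$ and every $\theta$-derivative $\partial$ of order between $0$ and $4d+2$, an unbiased estimator of $\partial\Delta_I(\theta)$ bounded by $C\rho^{|I|}$ can be generated in expected time $C|I|^C$.
\item[(ii)] The states $x_t,x_{t-1},\dots,x_s$ can be drawn in this order, exactly from their distribution given $\theta$ and $y_{s:t}$, in expected time $C$ per state.
\end{enumerate}
\end{prop}
\noindent{\it Proof.} Given in Supplementary Material A.1.

\subsection{Exactness and the upper bound}

The next two propositions concern a single level.

\begin{prop}\label{prop:map}
Fix $t$ and $k$, and let $(m,h,S)$ be any function of the pilot marks that satisfies (\ref{eq:envelope}), with $h$ bounded. If $\theta\sim\pi_t$ is independent of level $k$, then $\Phi_k(\theta)\sim\pi_t$. If the level is certified, then $\Phi_k(\theta)=\theta'$ for every $\theta\in\Theta$.
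\end{prop}

\begin{prop}\label{prop:good}
Let $A=A(d,B)$ be sufficiently large. In the idealised sampler, a level with $2^k\ge C(1+L\sigma_\cP^2)$ is certified simultaneously at all $t\in\cP$ with probability at least $1-5\eps$.
\end{prop}
\noindent{\it Proofs.} Given in Supplementary Material A.2 and A.3.

\begin{thm}\label{thm:upper}
For every model satisfying M($B$), every prior, every $L$ and every data sequence, the idealised sampler is exact, and its expected cost in a period $\cP$ is at most
\[
CL(1+L\sigma_\cP^2).
\]
Under Assumption P, the explicit sampler is exact, and its expected running time in $\cP$ is at most $CL(1+L\sigma_\cP^2)^{2d+2}$. Neither sampler uses future observations or any information about $\sigma_\cP^2$.
\end{thm}
\noindent{\it Proof.} Given in Supplementary Material A.4 and B.

\subsection{The lower bound}

No lower bound can hold for one fixed model, since an algorithm could have its posteriors built in. We therefore consider models with the same posteriors, in the spirit of the order-oblivious instance optimality of Afshani et al.\ (2017).

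Append to each state an independent uniform variable $u_j\in[0,1)$, and to each observation a sign $y_j'$. Replace the measurement density by
\begin{equation}\label{eq:disguise}
g_\theta(y_j\mid x_j)\,\frac{1+y_j'\,\xi_j(u_j)\,\phi_j(\theta)}2,
\end{equation}
where $\xi_j$ is a step function with values $\pm1$, and $\phi_j$ is smooth with $|\phi_j|\le1/2$ and all derivatives bounded by one. The observed signs are all $+1$. The new model satisfies M($B+B_0$) for a constant $B_0=B_0(d)$. If $\int\xi_j=0$ for all $j$, we call it a \emph{disguise} of the original model. A disguise has the same posterior of $(\theta,x_{s:t})$ in every window.

To cover approximate methods too, let $\pi_t^a(d\theta)\propto e^{a\cdot\theta}\pi_t(d\theta)$ and
\[
\tau_\cP=\sup\{1/|a|:\ \|\pi_t^a-\pi_t\|_{\rm TV}>1/3\text{ for some }t\in\cP\},\qquad\sup\emptyset=0 .
\]

\begin{thm}\label{thm:lower}
Fix any model satisfying M($B$), any prior, any $L$, and any data covering finitely many periods. Consider a randomized algorithm that may know the original model and all the data in advance, but learns about the functions $\xi_j$ only through calls.
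\begin{enumerate}
\item[(i)] If it is exact for all models of the form (\ref{eq:disguise}), then the supremum of its expected cost over the disguises is at least
\[
c\sum_\cP L(1+L\sigma_\cP^2).
\]
\item[(ii)] If for all such models each parameter draw has total variation error at most $1/10$, then the same bound holds with $\tau_\cP^2$ in place of $\sigma_\cP^2$.
\end{enumerate}
Here $c>0$ depends only on $d$.
\end{thm}
\noindent{\it Proof.} Given in Supplementary Material A.5.

\medskip\noindent
Theorem \ref{thm:upper}, with $B+B_0$ in place of $B$, applies to every disguise. The two theorems therefore establish (\ref{eq:answer}).

\begin{rem}
Suppose that some $\pi_t$, $t\in\cP$, gives mass at least $1/4$ to each of two half-spaces a distance $r$ apart. One open side of the hyperplane midway between them has mass at most $1/2$. A tilt of length $7/r$ towards that side raises its mass to at least $1-4e^{-7/2}>5/6$. Hence $\tau_\cP\ge r/7$, which gives the last claim of Section 4.2.
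\end{rem}

\section{Conclusion}

For smooth and strongly mixing models, the number of model evaluations needed for exact rolling-window estimation is governed by one feature of the posteriors, their sub-Gaussian variance proxy. Neither deleting observations nor moving the posterior changes its order. Structural change is expensive only when it destroys concentration.

These are complexity results. The bounds are amortized and in expectation, the constants grow quickly with $d$ and $B$, and we make no claim of practical speed. Running time, as opposed to the number of calls, is shown to be optimal only when $\sigma_\cP^2=O(1/L)$. Assumption M($B$) excludes Gaussian state equations on an unbounded space, including the realized stochastic volatility model studied by Awaya and Omori (2017). Whether (\ref{eq:answer}) extends to such models is open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
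\item Afshani, P., J. Barbay and T. M. Chan (2017). Instance-optimal geometric algorithms. \emph{J. ACM} 64.
\item Andrieu, C., A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72.
\item Awaya, N. and Y. Omori (2017). Particle rolling MCMC with double-block sampling. arXiv:1709.09280.
\item Beskos, A., O. Papaspiliopoulos and G. O. Roberts (2006). Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli} 12.
\item Chatterji, N. S., P. L. Bartlett and P. M. Long (2022). Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli} 28.
\item Chen, F., S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\item Chopin, N., P. E. Jacob and O. Papaspiliopoulos (2013). SMC$^2$: an efficient algorithm for sequential analysis of state space models. \emph{J. R. Stat. Soc. B} 75.
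\item Corcoran, J. N. and R. L. Tweedie (2002). Perfect sampling from independent Metropolis--Hastings chains. \emph{J. Statist. Plann. Inference} 104.
\item Del Moral, P., A. Doucet and A. Jasra (2006). Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. B} 68.
\item Deligiannidis, G., A. Doucet and M. K. Pitt (2018). The correlated pseudomarginal method. \emph{J. R. Stat. Soc. B} 80.
\item Dughmi, S., J. D. Hartline, R. Kleinberg and R. Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}.
\item Feng, W., N. K. Vishnoi and Y. Yin (2019). Dynamic sampling from graphical models. \emph{STOC}.
\item Kaufmann, E., O. Capp\'e and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} 17.
\item Lee, H., O. Mangoubi and N. K. Vishnoi (2019). Online sampling from log-concave distributions. \emph{NeurIPS}.
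\item Ou, W. and X. Wang (2026). Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.
\item Propp, J. G. and D. B. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms} 9.
\item Sylvester, G. S. (1975). Representations and inequalities for Ising model Ursell functions. \emph{Comm. Math. Phys.} 42.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Y{\i}ld{\i}r{\i}m, S., C. Andrieu and A. Doucet (2018). Scalable Monte Carlo inference for state-space models. arXiv:1809.02527.
\item Zhang, R., A. F. Cooper and C. De Sa (2020). Asymptotically optimal exact minibatch Metropolis--Hastings. \emph{NeurIPS}.
\item Zhang, R. and C. De Sa (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. \emph{NeurIPS}.
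\end{list}}

\newpage
\begin{center}\LARGE\bf Supplementary Material\end{center}
\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:block}}

We begin with a lemma on chains perturbed at both ends. Its first step is the classical representation of cumulants by independent copies and roots of unity (see Sylvester, 1975).

\begin{lem}\label{lem:replica}
Let $z=(u,v,\theta)$ and
\[
H(z;x_{0:n})=\sum_{l=1}^nH_l(z;x_{l-1},x_l),\qquad Z(z)=\int e^H\,d\nu^{\otimes(n+1)},
\]
where only $H_1$ depends on $u$ and only $H_n$ depends on $v$. Let $\partial_1=\partial_u$ and $\partial_2=\partial_v$, and let $\partial_3,\dots,\partial_R$ be partial derivatives in coordinates of $\theta$. Suppose that $(\prod_{k\in J}\partial_k)H_l$ is continuous in $z$ and bounded by $B'$, for all $l$ and all $J\subset\{1,\dots,R\}$. Then $\partial_1\cdots\partial_R\log Z(z)$ has an unbiased estimator bounded by $C\rho^n$ that takes expected time $Cn^C$. Here $C$ and $\rho<1$ depend only on $R$ and $B'$.
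\end{lem}

\begin{proof}
A path with density $e^H/Z$ can be drawn recursively. Remove a middle term $H_l$, draw the two resulting subchains independently, and accept the pair with probability $e^{H_l-B'}\ge e^{-2B'}$. Doubling the length multiplies the expected time by a bounded factor, so that time is polynomial in $n$.

Let $\zeta=e^{2\pi\sqrt{-1}/R}$. Introduce copies $z^1,\dots,z^R$ of $z$, and put $\mathcal D_k=\sum_{r=1}^R\zeta^r\partial_k^{(r)}$, where $\partial_k^{(r)}$ acts on $z^r$. Write $\mathcal D_J=\prod_{k\in J}\mathcal D_k$. All derivatives below are evaluated at $z^1=\dots=z^R=z$. We have
\[
\mathcal D_J\sum_r\log Z(z^r)=\Big(\sum_r\zeta^{r|J|}\Big)\Big(\prod_{k\in J}\partial_k\Big)\log Z(z),
\]
which vanishes for $0<|J|<R$. Fa\`a di Bruno's formula therefore gives
\[
\mathcal D_1\cdots\mathcal D_R\prod_rZ(z^r)=R\,Z(z)^R\,\partial_1\cdots\partial_R\log Z(z).
\]
On the other hand, $\prod_rZ(z^r)=\int\prod_lT_l$, where $T_l=\exp\sum_rH_l(z^r;x_{l-1}^r,x_l^r)$ and the integral is over $R$ paths. By Leibniz's rule,
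\begin{equation}\label{eq:leibniz}
\partial_1\cdots\partial_R\log Z=\frac1{RZ^R}\sum_{J_1,\dots,J_n}\int\prod_{l=1}^n\mathcal D_{J_l}T_l .
\end{equation}
The sum is over the at most $n^R$ ordered partitions of $\{1,\dots,R\}$ into possibly empty sets with $1\in J_1$ and $2\in J_n$.

We claim that each factor $T_l$ with $J_l=\emptyset$ may be replaced by $T_l-e^{-RB'}$. Indeed, if $T_l$ is replaced by a constant, the integral splits into a factor involving the states up to time $l-1$ and a factor involving the remaining states. A cyclic relabelling of the $R$ paths is a change of variables, so it leaves the first factor unchanged. It also multiplies that factor by $\zeta^b$, where $b=|J_1|+\dots+|J_{l-1}|$. Since $1\in J_1$ and $2\in J_n$, we have $0<b<R$, so the factor is zero. The function $T_l-e^{-RB'}$ is invariant under relabelling, like $T_l$ itself, so the replacements can be made one after another.

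Now draw $R$ independent paths. Their joint density is $\prod_lT_l/Z^R$, so by (\ref{eq:leibniz}) and the claim
\[
\frac1R\,{\rm Re}\sum_{J_1,\dots,J_n}\ \prod_{l:J_l\ne\emptyset}\frac{\mathcal D_{J_l}T_l}{T_l}\prod_{l:J_l=\emptyset}\Big(1-\frac{e^{-RB'}}{T_l}\Big)
\]
is unbiased. The first product is bounded by a constant. The second has at least $n-R$ factors, each in $[0,1-e^{-2RB'}]$. The estimator is thus bounded by $Cn^R(1-e^{-2RB'})^n$, which is at most $C\rho^n$.
\end{proof}

\noindent{\it Proof of (i).} For $I=[i,j]$ take
\[
H=uvH_{i:j}+(1-u)vH_{i+1:j}+u(1-v)H_{i:j-1}+(1-u)(1-v)H_{i+1:j-1}.
\]
Since $\nu$ is a probability measure, unused states integrate to one, and
$\Delta_I=\int_0^1\!\int_0^1\partial_u\partial_v\log Z\,du\,dv$. If $|I|\ge3$, then
\[
H=H_{i+1:j-1}+u(H_{i:i+1}-H_{i+1:i+1})+v\log\{f_\theta(x_j\mid x_{j-1},y_{j-1})g_\theta(y_j\mid x_j)\},
\]
which has the form required by the lemma with $n=|I|-1$. If $|I|\le2$, take $n=1$, adding an unused state if necessary. Draw $(u,v)$ uniformly and apply the lemma with $R\le4d+4$.

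\medskip\noindent{\it Proof of (ii).} Fix a state $o$. Let $m_i(x)$ be the logarithm of the integral of $e^{H_{i:t}}$ over $x_{i:t-1}$ with $x_t=x$, and let $m_{t+1}=0$. The filtering density of $x_t$ is proportional to $\exp\sum_{i=s}^td_i(x)$, where
\[
d_i(x)=m_i(x)-m_{i+1}(x)-m_i(o)+m_{i+1}(o).
\]
Interpolate as in (i), with $u$ moving the start from $i+1$ to $i$ and $v$ mixing the log densities with terminal values $o$ and $x$. The lemma gives an unbiased estimator $\hat d_i$ with $|\hat d_i|\le b_i:=C\rho^{t-i}$.

Propose $x\sim\nu$ and use the Poisson coin of Beskos et al.\ (2006). That is, generate a Poisson number of trials with mean $2\sum_ib_i$, and give each trial the index $i$ with probability proportional to $b_i$. Such a trial rejects $x$ with probability $(b_i-\hat d_i)/(2b_i)$, using a fresh estimator. The probability that no trial rejects is $\exp\sum_i\{d_i(x)-b_i\}\ge c$. This gives an exact draw from the filter in expected time $C$.

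Given $x_{j+1}$, draw $x_j$ in the same way from the filter of $[s,j]$, and accept it with probability $e^{-B}f_\theta(x_{j+1}\mid x_j,y_j)\ge e^{-2B}$. This samples the backward transition exactly. \qed

\subsection{Proof of Proposition \ref{prop:map}}

Condition on the pilot marks. Then $\theta'\sim q$, $U$ and the main marks are independent. Let $\theta\sim\pi_t$ and $n_\alpha=N_{t,\alpha}(\lambda+\psi_\alpha(\theta))$. Only finitely many $n_\alpha$ are nonzero, and the joint distribution of $\theta$ and $(n_\alpha)$ is proportional to
\[
p(d\theta)\,e^{\ell_t(\theta)}\prod_\alpha e^{-c_{t,\alpha}\{\lambda+\psi_\alpha(\theta)\}}
\frac{[c_{t,\alpha}\{\lambda+\psi_\alpha(\theta)\}]^{n_\alpha}}{n_\alpha!}.
\]
By (\ref{eq:series}) the likelihood cancels. The distribution of $\theta$ given $(n_\alpha)$ is therefore proportional to $p(d\theta)\prod_\alpha\{\lambda+\psi_\alpha(\theta)\}^{n_\alpha}$. Rule (\ref{eq:accept}) is the independence MH rule for this distribution with proposal $q$, so it preserves $\pi_t$.

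Now assume (\ref{eq:cert}) and fix any $\theta\in\Theta$. Write $r=|\theta-\theta'|$, $z=\lambda+\psi_\alpha(\theta)$ and $z'=\lambda+\psi_\alpha(\theta')$. Since $|z-z'|\le r$ and $\lambda\ge2$,
\[
|z\log(z'/z)|\le3r,\qquad
z\log(z'/z)\ge z'-z-\frac{(z'-z)^2}{z'}\ge z'-z-\frac{2r^2}\lambda .
\]
Replacing $N_{t,\alpha}(z)$ by $\tilde c_\alpha z$ changes the sum in (\ref{eq:accept}) by at most $3D_tr$. Also $\sum_\alpha\tilde c_\alpha\le Lw\le\kappa\lambda/8$. Hence that sum is at least
\[
\tilde\ell(\theta')-\tilde\ell(\theta)-\kappa r^2/4-3D_tr .
\]
Since $\theta'\in S$, (\ref{eq:envelope}) gives $\kappa|\theta'-m|^2\le(h-\tilde\ell)(\theta')\le\eps$. It follows that $(h-\tilde\ell)(\theta)\ge\kappa|\theta-m|^2\ge\kappa r^2/2-\eps$. The right side of (\ref{eq:accept}) is thus at least
\[
\kappa r^2/4-3D_tr-2\eps\ge-9D_t^2/\kappa-2\eps\ge-3\eps\ge\log U,
\]
and $\theta$ accepts the candidate. \qed

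\subsection{Proof of Proposition \ref{prop:good}}

\begin{lem}\label{lem:tilt}
There is $c_0=c_0(d)>0$ with the following property. Suppose that $\kappa\sigma_t^2\le c_0$, that $\tilde\ell-\ell_t$ is $\sqrt\kappa$-Lipschitz on $\Theta$, and that $\kappa|m-\bar\theta_t|^2\le1$. Then the distribution proportional to $e^{\tilde\ell(\theta)+\kappa|\theta-m|^2}p(d\theta)$ gives mass at most $\eps/6$ to $\{\sqrt\kappa\,|\theta-\bar\theta_t|>\sqrt\eps/3\}$.
\end{lem}

\begin{proof}
Put $r=\sqrt\kappa\,|\theta-\bar\theta_t|$. Up to an additive constant, the log density with respect to $\pi_t$ lies between $-r$ and $r+(r+1)^2$. The mass in question is at most
\[
\int_{r>\sqrt\eps/3}e^{r+(r+1)^2}d\pi_t\Big/\int e^{-r}d\pi_t .
\]
By (\ref{eq:tail}), $\pi_t(r\ge x)\le2de^{-x^2/(2dc_0)}$. As $c_0\to0$, the numerator tends to zero and the denominator to one, uniformly over all such $\pi_t$.
\end{proof}

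\noindent{\it Proof of Proposition \ref{prop:good}.} The blocks used in a period have length at most $L$ and lie in a span of fewer than $2L$ times. Among them, the blocks inside $[s,t]$ are those ending at or before $t$, less those beginning before $s$. Hence $N_{t,\alpha}(z)-zc_{t,\alpha}$ is the difference of two compensated Poisson counts. Each has independent increments in $(t,z)$ and terminal variance at most $2L(\lambda+1)w_\alpha$.

For either count $X(t,z)$, the process $\sup_z|X(t,z)|$ is a submartingale in $t$. Doob's inequality, applied in $t$ and then in $z$, gives $\E\sup_{t,z}X^2\le32L(\lambda+1)w_\alpha$. Therefore
\begin{equation}\label{eq:doob}
\E\max_{t\in\cP}\sup_{z\le\lambda+1}|N_{t,\alpha}(z)-zc_{t,\alpha}|\le C\sqrt{L\lambda w_\alpha},
\end{equation}
and the same holds for the pilot marks.

Let $\tilde D_t=\sum_\alpha|\tilde c_\alpha-c_{t,\alpha}|$. Truncation at $Lw_\alpha$ cannot increase this error, and fewer than $\sqrt{L/\lambda}$ steps have passed since the last refresh. Thus (\ref{eq:w}) and (\ref{eq:doob}) give
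\begin{equation}\label{eq:noise}
\E\max_{t\in\cP}(D_t+\tilde D_t)\le C\sqrt{L/\lambda}=C\sqrt{\kappa/A},
\end{equation}
with $C$ independent of $A$. Choose $A\ge9C^2/\eps^3$. By Markov's inequality, the event
\begin{equation}\label{eq:goodevent}
U\le e^{-3\eps},\qquad V\le1-\eps,\qquad\max_{t\in\cP}(D_t+\tilde D_t)\le\sqrt{\eps\kappa}/3
\end{equation}
has probability at least $1-5\eps$.

Suppose that this event occurs and that $\lambda\ge AL\sigma_\cP^2/c_0$. At each refresh time, $\tilde\ell-\ell_t$ has Lipschitz constant at most $\tilde D_t\le\sqrt\kappa$. If $m$ is the net point nearest to $\bar\theta_t$, then $S$ contains $\{\sqrt\kappa\,|\theta-\bar\theta_t|\le\sqrt\eps/2\}$, and Lemma \ref{lem:tilt} gives $q(S)\ge1-\eps$. The net point actually selected does at least as well. Hence $V\le q(S)$ and $\theta'\in S$ at every refresh, and (\ref{eq:cert}) holds throughout the period. \qed

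\subsection{Proof of Theorem \ref{thm:upper} for the idealised sampler}

Regard all levels as generated in advance, so that opening a level only reveals it. By Proposition \ref{prop:good} and the independence of the levels, $K$ is finite almost surely.

Fix $t$ and let $\theta\sim\pi_t$ be independent of all levels. By Proposition \ref{prop:map}, $\Phi_1\circ\cdots\circ\Phi_n(\theta)$ has distribution $\pi_t$ and equals $\theta_t$ when $K\le n$. Letting $n\to\infty$ shows that $\theta_t\sim\pi_t$. Proposition \ref{prop:block}(ii) completes the proof of exactness.

Running level $k$ for the whole period takes at most
\[
CL2^k\sum_{l\ge1}\sum_nl^C\rho^l\omega_n^{-2d}\le CL2^k
\]
calls in expectation. Let $k_0$ be the first level covered by Proposition \ref{prop:good}. A level $k>k_0$ is opened only if each of the levels $k_0,\dots,k-1$ fails to be certified at some time in the period. This event is independent of level $k$ and has probability at most $(5\eps)^{k-k_0}$. The expected cost, including the state draws, is therefore at most
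\[
CL\sum_{k\ge1}2^k(5\eps)^{(k-k_0)_+}\le CL2^{k_0}\le CL(1+L\sigma_\cP^2).\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:lower}}

The proof uses the sequential change of measure familiar from bandit lower bounds (Kaufmann et al., 2016). We treat (i) first.

\medskip\noindent{\it Choice of the functions $\phi_j$.} Each period costs at least $L$, so only periods with $L\sigma_\cP^2>32d$ need attention. Among these, keep those in odd positions or those in even positions, whichever have the larger sum of $\sigma_\cP^2$. In each kept period select a time $t$ with $\sigma_t=\sigma_\cP$. The selected windows are disjoint.

For each selected $t$ choose $a\ne0$ such that
\begin{equation}\label{eq:choice}
\mathcal K_t(a)>\sigma_t^2|a|^2/4
\end{equation}
and $\delta:=4\sqrt d\,|a|/L$ is rational. Since $\mathcal K_t(a)\le|a|\sqrt d$, we have $|a|<4\sqrt d/\sigma_t^2$, and so $\delta<1/2$. Set
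\[
\phi_j(\theta)=(e^{a\cdot\theta/L}-1)/\delta
\]
for $j$ in this window, and $\phi_j=0$ outside the selected windows. These functions satisfy the required bounds because $|a\cdot\theta|/L\le\delta/4$. If every $\xi_j$ in the window has integral $\delta$, its likelihood is multiplied by $2^{-L}e^{a\cdot\theta}$, and its posterior becomes $\pi_t^a$.

\medskip\noindent{\it Reduction to independent signs.} Divide $[0,1)$ into $n$ equal cells, and let the $\xi_j$ be independent uniformly random sign patterns on the cells with integral zero. In the alternative attached to a selected window, the patterns in that window have integral $\delta$ instead. Let $n\to\infty$ through values for which all these patterns exist.

A call reveals at most one value $\xi_j(u)$, and we may assume that it is revealed exactly. Fix the internal randomness of the algorithm, including its draws from the reference measure, and fix an integer $M$. The first $M$ calls form a finite binary decision tree, whose distinct points $(j,u)$ fall in distinct cells for large $n$. By dominated convergence, the joint distribution of the internal randomness and the first $M$ answers converges in total variation. In the limit, the answers at distinct points are independent signs. Let $P_0$ be the limit in which all signs are fair, and $P_\delta$ the limit in which the signs in the selected window have mean $\delta$.

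Suppose that the expected number of calls is at most $Q<\infty$ on every disguise. Let $n\to\infty$ and then $M\to\infty$. Under $P_0$ the algorithm makes at most $Q$ calls in expectation and $\theta_t\sim\pi_t$. Under $P_\delta$ we obtain $P_\delta(\text{the algorithm halts},\ \theta_t\in\cdot\,)\le\pi_t^a(\cdot)$.

\medskip\noindent{\it Change of measure.} Let $M_t$ be the number of distinct points queried in the selected window. At termination the likelihood ratio of $P_\delta$ to $P_0$ is $\prod(1+\delta\xi)$, the product being over these $M_t$ answers. By Wald's identity, the $P_0$-mean of its logarithm is $\frac12\log(1-\delta^2)\,\E_0M_t\ge-\delta^2\E_0M_t$. For every function $F$ bounded away from zero and infinity, Jensen's inequality now gives
\begin{equation}\label{eq:dv}
\log\E_\delta[F(\theta_t);\text{ halts}]\ge\E_0\log F(\theta_t)-\delta^2\E_0M_t .
\end{equation}
Take $F=d\pi_t/d\pi_t^a$. The left side is at most zero, and $\E_0\log F(\theta_t)=\mathcal K_t(a)$. By (\ref{eq:choice}),
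\[
\E_0M_t\ge\frac{\mathcal K_t(a)}{\delta^2}\ge\frac{L^2\sigma_t^2}{64d}.
\]
The selected windows are disjoint and $P_0$ is common to all of them, so $Q\ge\sum_t\E_0M_t$. This proves (i).

For (ii), select windows in the same way among the periods with $L\tau_\cP^2>128d$. Choose $t$ and $a$ with $\|\pi_t^a-\pi_t\|_{\rm TV}>1/3$, $|a|^2<2/\tau_\cP^2$ and $\delta$ rational. Again $\delta<1/2$. Treat failure to halt as an extra output value. The same limit shows that the distributions of $\theta_t$ under $P_0$ and $P_\delta$ are at total variation distance at least $1/3-2/10=2/15$. By (\ref{eq:dv}) and the variational formula for relative entropy, their relative entropy is at most $\delta^2\E_0M_t$. Pinsker's inequality gives $\delta^2\E_0M_t\ge2(2/15)^2$, and hence $\E_0M_t\ge cL^2\tau_\cP^2$. \qed

\subsection{Proof of Proposition \ref{prop:drift}}

Put
\[
Z=L^{-1/2}\Big(B+\max_{t\in\cP}\sum_\alpha|c_{t,\alpha}-\E c_{t,\alpha}|\Big).
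\]
We first show that $\E Z^2\le C$. Fix a length $l$ and a type $\alpha$, and let $X_j$ be the centred value of $c_{[j-l+1,j],\alpha}$. Let $\mathcal F_j$ be generated by the states and observations up to time $j$, and be trivial for $j\le0$. Since $f_\theta\ge e^{-B}$, Doeblin's bound gives
\[
|\E(X_j\mid\mathcal F_{j-i})|\le C\rho^lw_\alpha(1-e^{-B})^{(i-l)_+}.
\]
Write $X_j=\sum_{i\ge0}\{\E(X_j\mid\mathcal F_{j-i})-\E(X_j\mid\mathcal F_{j-i-1})\}$. For each $i$ the summands are martingale differences in $j$. By Doob's inequality, the largest absolute partial sum of $2L$ consecutive $X_j$ has root mean square at most $C\sqrt L\,l\rho^lw_\alpha$. A sum over a window is a difference of two such partial sums. Summing over $l$ and $\alpha$ by Minkowski's inequality proves the claim.

Next let $G(v)=L\{\bar\ell_t(\theta_t^*+v)-\bar\ell_t(\theta_t^*)\}\le-\gamma L|v|^2$. Its Hessian has norm at most $wL$, so for $u=\gamma/(2\gamma+w)$,
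\[
G(uv)\ge uG(v)-uwL|v|^2/2\ge G(v)+\gamma L|v|^2/2 .
\]
The function $F_0=\ell_t+\varphi$ differs from $L\bar\ell_t$ by a $Z\sqrt L$-Lipschitz function. Hence
\[
F_0(\theta_t^*+uv)\ge F_0(\theta_t^*+v)+\gamma L|v|^2/4-Z^2/\gamma .
\]
Exponentiating and integrating over $\theta_t^*+v\in\Theta$, we obtain
\[
\int e^{\gamma L|\theta-\theta_t^*|^2/4}\,\pi_t(d\theta)\le u^{-d}e^{Z^2/\gamma}.
\]
By Jensen's inequality, $\int e^{|\theta-\theta_t^*|^2/b}\,d\pi_t\le2$ for $b=C(1+Z^2)/L$. A real random variable $Y$ with $\E e^{Y^2/b}\le2$ has variance proxy at most an absolute constant times $b$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Thus $\sigma_t^2\le C(1+Z^2)/L$ for all $t\in\cP$, and we take expectations. \qed

\section{The explicit sampler and its running time}

This section proves the second part of Theorem \ref{thm:upper}. Write $\eta=1+L\sigma_\cP^2$.

\subsection{Updating the counts}

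For each type, divide $[\lambda-1,\lambda+1]$ into $\lceil\sqrt{Lw_\alpha}\,\rceil$ equal cells. Store a count and a linked list of the marks in each cell, and a count of the marks below $\lambda-1$. Also list the marks by the left end of their block. Generating or deleting a mark takes expected time $C$.

Call a type \emph{active} if it has a main or pilot mark in the window. By (\ref{eq:w}), the expected number of active types is at most
\begin{equation}\label{eq:active}
\sum_\alpha\min(1,CL\lambda w_\alpha)\le C(L\lambda)^{1/3}.
\end{equation}
Scanning all cell counts of the active types therefore takes expected time $C\sqrt{L\lambda}$. A given cell holds at most $2\sqrt{Lw_\alpha}$ main marks in expectation. Hence the sum in (\ref{eq:accept}) can also be evaluated in expected time $C\sqrt{L\lambda}$, at any $\theta$ independent of the main marks.

We replace $D_t$ in (\ref{eq:cert}) by the following upper bound $D_t^+$. At a refresh time, use the bounds $N(z_0)/z_1\le N(z)/z\le N(z_1)/z_0$ on each cell $[z_0,z_1]$. Until the next refresh, add $2/\lambda$ for each main mark that enters or leaves. Since $D_t^+\ge D_t$, a certified level still has a constant map.

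The bound (\ref{eq:noise}) remains valid for $D_t^+$. Indeed, the cell widths add at most $4\sum_\alpha\sqrt{Lw_\alpha}/\lambda$ to the bound obtained from (\ref{eq:doob}). The numbers of arrivals and departures since the last refresh have mean at most $C\sqrt{L\lambda}$. By Doob's inequality, their largest deviation over the period also has expectation at most $C\sqrt{L\lambda}$. We choose $A$ accordingly, and use $D_t^+$ in the event (\ref{eq:goodevent}).

\subsection{Construction of the proposal}

At a refresh time put
\[
F_0=\ell_t+\varphi,\qquad F=\tilde\ell+\varphi,\qquad G=F+\kappa|\cdot-m|^2,
\]
where $m\in\Theta$ is chosen below. Fix $\Gamma=CL$ that bounds the gradients and Hessians of these functions and satisfies $\Gamma\ge16\kappa$ at every level. Let $\Lambda=C\log(3L)$ with $C$ sufficiently large.

For a cube $Q$ with centre $z$ and diameter $\varrho$, the affine function
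\[
G_Q(\theta)=G(z)+\nabla G(z)\cdot(\theta-z)+\Gamma\varrho^2/2
\]
satisfies $G\le G_Q\le G+\Gamma\varrho^2$ on $Q$. Starting from $\Theta$, process the cubes by generations. If $\Gamma\varrho^2\le\eps/2$, stop. Otherwise let $G^*$ be the largest value of $\max_QG_Q$ in the generation. Split into $2^d$ equal cubes each $Q$ with $\max_QG_Q\ge G^*-\Gamma\varrho^2-\Lambda$, and retire the others.

A cube containing a maximizer of $G$ is never retired, so $\max G\le G^*\le\max G+\Gamma\varrho^2$. It follows that
\begin{enumerate}
\item[(a)] $G_Q\le\max G-\Lambda$ on every retired cube;
\item[(b)] every split cube contains a point where $G\ge\max G-2\Gamma\varrho^2-\Lambda$.
\end{enumerate}

Run this routine first for $F$, and let $m$ maximize the envelope over the last generation. Then $F(m)\ge\max F-1$. Next run it for $G$, and put $h=G_Q-\varphi$ on each cube of the resulting partition. Let $S$ be the union of the last-generation cubes contained in $\{\kappa|\theta-m|^2\le\eps/2\}$. Then (\ref{eq:envelope}) holds, and the mass of each cube under $q$ is available in closed form.

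If the two runs need more than $\lambda^d\{\log(3L)\}^{d+1}$ cubes, abandon them. Until the next refresh the level is then uncertified and $\Phi_k$ is the identity. This decision depends only on the pilot marks, so $\Phi_k$ still preserves $\pi_t$.

\begin{lem}\label{lem:explicit}
There is $C_1=C_1(d,B)$ such that, if $\lambda\ge C_1\eta^2$ and (\ref{eq:goodevent}) holds, then no construction is abandoned and $q(S)\ge1-\eps$ at every refresh.
\end{lem}

\begin{proof}
Write $r=|\theta-\bar\theta_t|$ and $v=\eta/L\ge\sigma_t^2$. We first show that
\begin{equation}\label{eq:pointwise}
F_0(\theta)\le\max F_0-\frac{r^2}{16dv}+C\eta\qquad(\theta\in\Theta).
\end{equation}
We may assume that $r^2\ge2dv$. The set of $\theta_0\in\Theta$ with $|\theta_0-\bar\theta_t|^2\le2dv$ has posterior mass at least $1/2$. Map it by $\theta_0\mapsto\theta+u(\theta_0-\theta)$, where $u=\min\{1/4,1/(32d\Gamma v)\}$. The image lies in $\Theta$, at distance at least $r/2$ from $\bar\theta_t$. By the Hessian bound,
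\begin{align*}
F_0\big(\theta+u(\theta_0-\theta)\big)&\ge(1-u)F_0(\theta)+uF_0(\theta_0)-2u\Gamma r^2\\
&\ge F_0(\theta_0)+F_0(\theta)-\max F_0-r^2/(16dv).
\end{align*}
Integrating over $\theta_0$ and using (\ref{eq:tail}) gives
\[
2d\,e^{-r^2/(8dv)}\ge\tfrac12u^d\exp\{F_0(\theta)-\max F_0-r^2/(16dv)\}.
\]
Since $1/u\le C\eta$, this proves (\ref{eq:pointwise}).

In particular, a maximizer $\theta^\circ$ of $F_0$ has $|\theta^\circ-\bar\theta_t|^2\le C\eta^2/L$. Suppose that $F(\theta)\ge F(\theta^\circ)-b$ with $b\ge0$. Since $F-F_0$ is $\sqrt\kappa$-Lipschitz,
\[
F_0(\theta)\ge\max F_0-b-1-\kappa r^2-\kappa|\theta^\circ-\bar\theta_t|^2 .
\]
We have $\kappa\le AL/(C_1\eta^2)$. For large $C_1$, comparison with (\ref{eq:pointwise}) therefore yields
\begin{equation}\label{eq:levelset}
r^2\le C\eta(\eta+b)/L,
\end{equation}
with $C$ independent of $C_1$. Thus $|m-\bar\theta_t|^2\le C\eta^2/L$. The bound (\ref{eq:levelset}) also holds when $G(\theta)\ge\max G-b$. This is because $\max G\ge F(\theta^\circ)$, and the extra term $\kappa|\theta-m|^2\le2\kappa r^2+2\kappa|m-\bar\theta_t|^2$ is absorbed in the same way.

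A split cube has $\varrho^2\ge c/L$. By (b) and (\ref{eq:levelset}), it lies within $C\eta\sqrt\Lambda\,\varrho$ of $\bar\theta_t$. Each generation of either run therefore has at most $C(\eta^2\Lambda)^{d/2}$ cubes, and there are at most $C\log(3L)$ generations. This is within the budget when $C_1$ is large.

Finally, the gradient bound gives $\int_\Theta e^G\ge cL^{-d}e^{\max G}$. By (a) and the choice of $\Lambda$, the retired cubes have $q$-mass at most $\eps/2$. For large $C_1$, both $|m-\bar\theta_t|$ and the last diameter are at most $\frac14\sqrt{\eps/(2\kappa)}$. The last-generation cubes outside $S$ thus lie in $\{\sqrt\kappa\,r>\sqrt\eps/3\}$. By Lemma \ref{lem:tilt}, their $q$-mass is at most $e^{\eps/2}\eps/6\le\eps/2$.
\end{proof}

\subsection{Total running time}

By Lemma \ref{lem:explicit}, the conclusion of Proposition \ref{prop:good} holds from the first level $k_0$ with $2^{k_0}\ge C_1\eta^2$. Exactness follows as in Section A.4.

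In Step 4, the map $\Phi_k$ is applied only to candidates $\theta'_i$ with $i>k$. For each pair of open levels $k<i$, store the right side of (\ref{eq:accept}) for level $k$ at $\theta=\theta'_i$. It is initialized from the marks of level $k$, and updated in constant time when one of them enters or leaves. It is recomputed when either level is refreshed, which happens at most $C\sqrt{L2^i}$ times, in expected time $C\sqrt{L2^i}$ each. A pair therefore takes expected time $CL2^i$ over the period, and we charge this to level $i$.

By (\ref{eq:active}) and the budget, all the proposals of a level take expected time at most
\[
C\sqrt{L\lambda}\cdot\lambda^d\{\log(3L)\}^{d+1}\cdot(L\lambda)^{1/3}\le CL\lambda^{d+1}.
\]
Its marks, its certificates and its part of Step 4 take expected time $CL\lambda$. The total charge to level $i$ is thus at most $CL2^{i(d+1)}$.

Each charge is bounded by a random variable that depends only on level $i$ and at most one lower level. Given those levels, level $i$ is opened with probability at most $(5\eps)^{(i-k_0-1)_+}$. Since $5\eps2^{d+1}=5/32$, the expected running time in the period, including the state draws, is at most
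\[
CL\sum_{i\ge1}2^{i(d+1)}(5\eps)^{(i-k_0-1)_+}\le CL2^{k_0(d+1)}\le CL\eta^{2d+2}.\tag*{\qed}
\]

\end{document}
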